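\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exam}{Example}
\def\pn{\par\smallskip\noindent}
\def\proof{\pn {Proof.} }
\def\endproof{\hfill \quad{$\Box$}\smallskip}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\eps{\varepsilon}

\begin{document}

\title{Sums of Double Well Potential Functions and a Dimension-Free Count of Their Energy Wells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonsingular double well potential function has at most two energy wells in any dimension. For a sum of $m\ge2$ double wells, and for a quadratic function over $m\ge 2$ ellipsoids, the number of local minimizers grows with the dimension. We prove that the dimension disappears again when the heights of the energy barriers are taken into account. For data of bounded norm, the number of wells of depth at least $\eps$ in a fixed ball is
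$O(\eps^{-(m-1)/2}\log^m(2/\eps))$, uniformly in the number of variables. The exponent $(m-1)/2$ is sharp for every $m\ge2$, even for diagonal data. In particular, it equals $1/2$ for the Celis--Dennis--Tapia problem. The upper bound holds for a quadratic function plus any fixed polynomial in $m$ quadratic functions, with no assumption of definiteness, simultaneous diagonalizability or nondegeneracy.
\end{abstract}

{\bf Keywords}: Double well potential, Local minimizer, Energy barrier, Celis--Dennis--Tapia problem, Dikin ellipsoid.

\section{Introduction}

Fang, Gao, Lin, Sheu and Xing \cite{PartI} derived the double well potential
\begin{equation}\label{dwp}
\frac12\Big(\frac12\|Bx-c\|^2-d\Big)^2+\frac12x^TAx-f^Tx,\qquad x\in\R^n,
\end{equation}
from a discretized Ginzburg--Landau functional. The quadratic function inside the square is a strain. When $B^TB\succ0$, Xia, Sheu, Fang and Xing \cite{PartII} described all local and global minimizers of (\ref{dwp}). Their results imply that there are at most two energy wells, however large $n$ is.

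We ask what remains of this property when there are $m$ strains. Let
\[
q_k(x)=\tfrac12x^TA_kx+b_k^Tx+q_k(0),\qquad k=0,1,\ldots,m,
\]
with $A_k$ symmetric. The multi-well potential problem (MWP) is
\begin{equation}\label{mwp}
\min_{x\in\R^n}\Big\{g(x)=q_0(x)+\frac12\sum_{k=1}^mq_k(x)^2\Big\}.
\end{equation}
Its constrained counterpart, with convex $q_1,\ldots,q_m$, is
\begin{equation}\label{qcqp}
\min\{q_0(x):\ q_1(x)\le0,\ldots,q_m(x)\le0\}.
\end{equation}
For two ellipsoids, (\ref{qcqp}) is the Celis--Dennis--Tapia (CDT) problem \cite{CDT}.

In the applications that motivate \cite{PartII}, a local minimizer matters through the energy needed to leave it. We therefore count wells by depth. Let $\phi$ be continuous on a closed subset $X$ of a Euclidean space. An {\it $\eps$-well} of $\phi$ is a nonempty, bounded, relatively open set $\Omega\subset X$ such that
\begin{equation}\label{well}
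\phi\ \ge\ \inf_\Omega\phi+\eps\qquad\hbox{on the relative boundary of }\Omega .
\end{equation}
The infimum is attained in $\Omega$, at a local minimizer. Conversely, take local minimizers $x^1,\ldots,x^N$ in a ball, and suppose that every path from $x^i$ to another $x^j$, or out of the ball, reaches the level $\phi(x^i)+\eps$. In the problems above, the components of $\{\phi<\phi(x^i)+\eps\}$ containing $x^i$ are then $N$ disjoint $\eps$-wells. Since $n$ is often the size of a mesh, one wants a bound on $N$ that does not involve $n$.

On the mathematical side, the model for such a bound is the theorem of Mart\'{\i}nez \cite{Mar} that the trust-region subproblem has at most one local non-global minimizer. It has been extended to one general quadratic constraint in \cite{WSX,AZY}, and local minimizers of homogeneous problems with two constraints are studied in \cite{SLX}. For fixed $m\ge2$, global minimization is tractable \cite{Bien}, but the known counts grow with the dimension. A generic problem with $m$ quadratic equality constraints has $2^m\binom nm$ complex critical points \cite{NR}, and sets defined by $m$ quadrics have Betti numbers $n^{O(m)}$ \cite{Bar,Ler}. Pasechnik and Shapiro asked whether the number of connected components of an intersection of a fixed number of quadrics is bounded independently of $n$. Degtyarev, Itenberg and Kharlamov \cite{DIK} showed that it is not: three quadrics can have about $n^2/4$ components.

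We show that all of this growth takes place in shallow wells. For $m\ge2$ and data of bounded norm, the largest number $N_m(\eps)$ of disjoint $\eps$-wells in a fixed ball, taken over all dimensions $n$, satisfies
\begin{equation}\label{main}
c\,\eps^{-(m-1)/2}\ \le\ N_m(\eps)\ \le\ C\,\eps^{-(m-1)/2}\log^m(2/\eps)
\end{equation}
for small $\eps$. This holds for (\ref{mwp}) and, with a fixed Slater margin, for (\ref{qcqp}); see Theorems \ref{thm:pot}, \ref{thm:qcqp} and \ref{thm:sharp}. The theorems of \cite{Mar,PartII} correspond to $m=1$, where the exponent vanishes. We know of no earlier dimension-free bound for any $m\ge2$.

We remark that the proofs in \cite{Mar,PartII} rest on the convexity of a secular function of one multiplier, which is not available here. We use instead the following observation. The multipliers at which the Lagrangian has few negative eigenvalues still have this property, with a larger bound, on their convex hull. On each Dikin ellipsoid of a slight enlargement of that hull, all but a bounded number of the variables can be eliminated analytically. Three ingredients come from elsewhere. Studying quadrics through the inertia of their linear combinations is due to Agrachev \cite{Agr}. Counting robust topological features by local polynomial approximation goes back to Yomdin \cite{Yom}, and we glue the local counts as Buhovsky et al.\ \cite{BPPPSS} do. Covers of convex bodies by $O(\eps^{-(m-1)/2})$ ellipsoids are known in computational geometry \cite{AFM,AM}.

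The paper is organized as follows. Section 2 characterizes the wells through the Lagrangian. Section 3 describes the multipliers that matter and the Lagrangian near them. The upper bounds are proved in Section 4, and the examples of Section 5 show that the exponent is sharp. Section 6 contains concluding remarks.

We close with notation. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_1$ is the $\ell_1$-norm. We write $q=(q_1,\ldots,q_m)$ and, for $\lambda\in\R^m$,
\[
A(\lambda)=A_0+\sum_{k=1}^m\lambda_kA_k,\qquad b(\lambda)=b_0+\sum_{k=1}^m\lambda_kb_k .
\]
For $R\ge1$, the data are {\it $R$-bounded} if $\|A_k\|$, $\|b_k\|$ and $|q_k(0)|$ are at most $R$ for $k=0,\ldots,m$. Throughout, $m\ge2$ and $0<\eps\le1$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$ or $\eps$. Finally, $H_p$ is singular homology with coefficients in $\Z_2$.

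\section{Characterization of wells by the Lagrangian}

Both problems will be reduced to one format. Fix integers $r\ge0$ and $\ell\ge2$. Let $\Lambda\subset\R^m$ be a bounded open box, and let $P(v,\lambda)$ be a polynomial of degree at most $\ell$ on $\R^r\times\R^m$ that is affine in $\lambda$. Put $\nu=n+r$ and, for $w=(x,v)\in\R^\nu$,
\begin{equation}\label{LG}
L(w,\lambda)=q_0(x)+\lambda^Tq(x)+P(v,\lambda),\qquad G(w)=\sup_{\lambda\in\Lambda}L(w,\lambda).
\end{equation}
The function $G$ is continuous, being a maximum over the vertices of the box. In this section and the next, the data are $1$-bounded, $\Lambda\subset(-1,1)^m$, and constants depend only on $m$, $r$ and $\ell$.

Let $h=\eps/2$. For a continuous function $\phi$ on an open set $U$, define the vector space
\[
\cH_p(\phi,U)=\bigoplus_{i\in\Z}H_p\big(\{\phi>ih\},\{\phi>(i+2)h\}\big),
\]
where the superlevel sets are taken in $U$. If $U\subset U'$ and $\phi\le\phi'$ on $U$, inclusion induces a linear map $\cH_p(\phi,U)\to\cH_p(\phi',U')$. Unnamed maps between these spaces are of this kind. For $t\ge0$ and an open set $W\subset\Lambda$, let
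\[
L_t=L+\frac t2(1+\|x\|^2),\qquad \cH^t_p(W)=\cH_p(L_t,\R^\nu\times W).
\]
The first lemma says that each well gives a homology class that survives this regularization.

\begin{lem}\label{lem:class}
If $G$ has $N$ disjoint $\eps$-wells contained in $\{\|x\|\le1\}$, then the map $\cH^0_\nu(\Lambda)\to\cH^h_\nu(\Lambda)$ has rank at least $N$.
\end{lem}
\proof Let $\Omega$ be one of the wells, and let $G$ attain its minimum $\mu$ over $\Omega$ at $w_\Omega$. Choose the integer $i$ with $ih<\mu\le(i+1)h$, and put $\alpha=ih$, $\beta=(i+2)h$. Then $\mu+h\le\beta<\mu+\eps$. Take $\gamma>0$ with $\mu-\gamma>\alpha$ and $\beta+\gamma<\mu+\eps$. By (\ref{well}), the set $\Omega_0=\Omega\cap\{G\le\beta+\gamma\}$ is compact, and it contains $w_\Omega$. Hence there is a fundamental class in $H_\nu(\Omega,\Omega\setminus\Omega_0)$, which restricts to the generator of the local homology at each point of $\Omega_0$ (\cite{Hat}, Lemma 3.27).

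Near any point $w$, some constant $\lambda\in\Lambda$ satisfies $L>G-\gamma$. Since $L$ is affine in $\lambda$, a partition of unity gives a continuous map $\lambda(\cdot):\Omega\to\Lambda$ with $L(w,\lambda(w))>G(w)-\gamma$. Thus $w\mapsto(w,\lambda(w))$ maps the pair $(\Omega,\Omega\setminus\Omega_0)$ into $(\{L_0>\alpha\},\{L_0>\beta\})$. Let $[\Omega]\in\cH^0_\nu(\Lambda)$ be the image of the fundamental class.

Wells with different $i$ give classes in different summands. Let $\Omega'$ be any of the wells with the same $i$ as $\Omega$. For every $\lambda\in\Lambda$ we have $L_h(w_{\Omega'},\lambda)\le G(w_{\Omega'})+h\le\beta$. So the projection $(w,\lambda)\mapsto w$ induces a linear functional
\[
H_\nu(\{L_h>\alpha\},\{L_h>\beta\})\to H_\nu(\R^\nu,\R^\nu\setminus\{w_{\Omega'}\})=\Z_2 .
\]
On the image of $[\Omega]$ it equals $1$ if $\Omega'=\Omega$. Otherwise it equals $0$, because $w_{\Omega'}\notin\Omega$. The $N$ images are therefore linearly independent.
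\endproof

To localize this rank in $\lambda$, define for $0\le s\le T$
\[
\rho^T_p(W,s)=\sup_{0\le t\le T-s}{\rm rank}\big(\cH^t_p(W)\to\cH^{t+s}_p(W)\big)\in[0,\infty].
\]
This quantity is nonincreasing in $s$ and subadditive over disjoint unions of open sets. Note that $\rho^0_p(W,0)=\dim\cH^0_p(W)$. The next lemma is a form of the subadditivity principle of \cite{BPPPSS}.

\begin{lem}\label{lem:glue}
Let $(U_j)$ be a finite family of open subsets of $\Lambda$, divided into $\chi$ classes so that sets in the same class are disjoint. If $0\le2^{\chi-1}s\le T$, then
\[
\rho^T_p\Big(\bigcup_jU_j,\,2^{\chi-1}s\Big)\le\sum_I\rho^T_{p+1-|I|}\Big(\bigcap_{j\in I}U_j,\,s\Big),
\]
where $I$ runs over the nonempty index sets with at most one index from each class.
\end{lem}
\proof For open $W_1,W_2\subset\Lambda$, the relative Mayer--Vietoris sequence (\cite{Hat}, Section 2.2)
\begin{equation}\label{mv}
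\cH^t_p(W_1)\oplus\cH^t_p(W_2)\to\cH^t_p(W_1\cup W_2)\stackrel{\partial}{\to}\cH^t_{p-1}(W_1\cap W_2)
\end{equation}
is exact and commutes with increasing $t$. Consider the classes in $\cH^t_p(W_1\cup W_2)$ whose image under $\partial$ vanishes at time $t+s$. They form a subspace of codimension at most $\rho^T_{p-1}(W_1\cap W_2,s)$. At time $t+s$ they come from the left term of (\ref{mv}). At time $t+2s$ they therefore span at most $\rho^T_p(W_1,s)+\rho^T_p(W_2,s)$ dimensions. Hence
\begin{equation}\label{two}
\rho^T_p(W_1\cup W_2,2s)\le\rho^T_p(W_1,s)+\rho^T_p(W_2,s)+\rho^T_{p-1}(W_1\cap W_2,s).
\end{equation}

Suppose that each class has one member. Apply (\ref{two}) to $U_1\cup\cdots\cup U_{\chi-1}$ and $U_\chi$, with $2^{\chi-2}s$ in place of $s$. Induction on $\chi$, applied to the families $(U_j)_{j<\chi}$ and $(U_j\cap U_\chi)_{j<\chi}$, gives the claim. In general, apply this case to the unions of the classes and use subadditivity over disjoint unions.
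\endproof

In \cite{PartII}, the second order condition confines the multiplier of a local minimizer to the range where the Lagrangian has at most one negative eigenvalue. We need a homological version of that fact. Put $J=m+2^m+1$ and define the compact set
\begin{equation}\label{sigma}
\Sigma=\{\lambda\in[-1,1]^m:\ A(\lambda)\hbox{ has fewer than $J$ negative eigenvalues}\}.
\end{equation}

\begin{lem}\label{lem:out}
If $W_*\subset\Lambda$ is open and contains $\Sigma\cap\Lambda$, then $\cH^0_\nu(W_*)\to\cH^0_\nu(\Lambda)$ is surjective.
\end{lem}
\proof By (\ref{mv}) with $W_1=W_*$ and $W_2=\Lambda\setminus\Sigma$, it suffices to show that
\begin{equation}\label{vanish}
\cH^0_p(W)=0\quad\hbox{for all open }W\subset\Lambda\setminus\Sigma\hbox{ and all }p\ge\nu-1 .
\end{equation}
Call an open set $U\subset\Lambda$ {\it negative} if there is one $J$-dimensional subspace $V\subset\R^n$ on which $A(\lambda)$ is negative definite for all $\lambda\in U$. Over such a set, $L$ is strictly concave in the $V$-component of $x$. Moving that component along a segment to its maximizer is a continuous deformation that does not decrease $L$. Each pair of superlevel sets thus retracts to a pair of open subsets of $\R^{\nu+m-J}$. An open subset of $\R^{\nu+m-J}$ has no homology in degrees $\ge\nu+m-J$ (\cite{Hat}, Proposition 3.29). Hence $\cH^0_p(U)=0$ for $p>\nu+m-J$.

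Every point of $\Lambda\setminus\Sigma$ has a negative neighborhood. A class in $\cH^0_p(W)$ is represented by chains that lie over a compact subset of $W$. Consider the open cubes of side $2\gamma$ centered at points of $\gamma\Z^m$. For small $\gamma$, those meeting the compact set are negative and contained in $W$, and they cover it. The parities of the coordinates of their centers divide them into $2^m$ classes of disjoint cubes. For $p\ge\nu-1$ we have $p+1-2^m>\nu+m-J$. So Lemma \ref{lem:glue} with $T=s=0$ shows that $\cH^0_p$ of their union vanishes. This proves (\ref{vanish}).
\endproof

\section{Characterization of the relevant multipliers}

By Lemmas \ref{lem:class} and \ref{lem:out}, only a neighborhood of $\Sigma$ matters. We cover the convex hull of $\Sigma$ by ellipsoids. Covers of the following size are built from Macbeath regions in \cite{AFM,AM}; we give a short proof by a barrier function.

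\begin{lem}\label{lem:cover}
Let $K\subset[-1,1]^m$ be nonempty, compact and convex. Let $0<\eta\le1$ and $K_\eta=\{\lambda:{\rm dist}(\lambda,K)<\eta\}$. Then $K$ is covered by at most $C\eta^{-(m-1)/2}$ open ellipsoids
\[
\cE_j=\Big\{\lambda^j+\Gamma_j\zeta:\ \|\zeta\|<\frac1{2\sqrt m}\Big\},\qquad\Gamma_j\succ0,
\]
such that
\begin{itemize}
\item[(i)] $\lambda^j+\Gamma_j\zeta\in K_\eta$ whenever $\|\zeta\|\le1$;
\item[(ii)] each $\cE_j$ meets fewer than $24^m$ of the others.
\end{itemize}
\end{lem}
\proof The bounded open convex set $K_\eta$ has a self-concordant barrier $F$ with parameter $\vartheta\le Cm$ (\cite{NN}, Theorem 2.5.1). Its Hessian is positive definite. With $\|y\|_\lambda^2=y^T\nabla^2F(\lambda)y$, the following hold for $\lambda\in K_\eta$ (\cite{NN}, Theorem 2.1.1 and Proposition 2.3.2).
\begin{itemize}
\item[(a)] If $\theta=\|\lambda'-\lambda\|_\lambda<1$, then $\lambda'\in K_\eta$ and $(1-\theta)\|y\|_\lambda\le\|y\|_{\lambda'}\le(1-\theta)^{-1}\|y\|_\lambda$ for all $y$.
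\item[(b)] $\nabla F(\lambda)^T(\lambda'-\lambda)\le\vartheta$ for all $\lambda'\in K_\eta$.
\end{itemize}
Write $B(\lambda,\theta)=\{\lambda':\|\lambda'-\lambda\|_\lambda<\theta\}$ for the Dikin ellipsoid, and fix $\theta=1/(4\sqrt m)$.

We first bound the size of any family of disjoint sets $B(\lambda^j,\theta/3)$ with centers in $K$. By (a), the integral of $\sqrt{\det\nabla^2F}$ over each of them is at least $c$. The distance to $\partial K_\eta$ is concave on $K_\eta$ and is at least $\eta$ on $K$. Each point of $B(\lambda^j,\theta/3)$ is the midpoint of $\lambda^j$ and a point of $K_\eta$, so its distance to $\partial K_\eta$ is at least $\eta/2$.

Let $\Delta_\delta$ be the part of $K_\eta$ where this distance lies in $[\delta,2\delta)$. Since $K_\eta$ is a convex subset of $[-2,2]^m$, its surface area is at most $C$, and ${\rm vol}(\Delta_\delta)\le C\delta$. By (b), $\|\nabla F\|\le\vartheta/\delta$ on $\Delta_\delta$. As $\nabla F$ is injective, the Cauchy--Schwarz inequality and a change of variables give
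\[
\int_{\Delta_\delta}\sqrt{\det\nabla^2F}\ \le\ \sqrt{{\rm vol}(\Delta_\delta)\,{\rm vol}(\nabla F(\Delta_\delta))}\ \le\ C\delta^{-(m-1)/2}.
\]
Summing over $\delta=\eta/2,\eta,2\eta,\ldots$ shows that the family has at most $C\eta^{-(m-1)/2}$ members.

Take a maximal such family and put $\Gamma_j=\frac12\nabla^2F(\lambda^j)^{-1/2}$. Then $\cE_j=B(\lambda^j,\theta)$, and (i) follows from (a). If two Dikin ellipsoids of radius at most $\theta$ meet, the norms at their centers differ by a factor of at most $(1-\theta)^{-2}\le2$. For $\lambda\in K$, the set $B(\lambda,\theta/3)$ meets some $B(\lambda^j,\theta/3)$ by maximality, and hence $\lambda\in\cE_j$. Finally, if $\cE_i$ meets $\cE_j$, then $B(\lambda^i,\theta/3)$ lies in $B(\lambda^j,4\theta)$ and contains a ball of radius $\theta/6$ for the norm $\|\cdot\|_{\lambda^j}$. By volume, there are at most $24^m$ such indices $i$, including $j$.
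\endproof

Assume that $\Sigma\ne\emptyset$, and apply Lemma \ref{lem:cover} with
\begin{equation}\label{param}
K={\rm conv}\,\Sigma,\qquad\chi=24^m,\qquad s=2^{1-\chi}h,\qquad\eta=\frac s{4\sqrt m}.
\end{equation}
The next lemma is the step at which the dimension disappears. Over each ellipsoid, the Lagrangian is close to a sum of squares plus a polynomial in boundedly many variables. This polynomial takes the place of the secular function.

\begin{lem}\label{lem:model}
Let $W$ be an open subset of $\Lambda\cap\cE_j$ for some $j$, and let $t\ge0$. There is a subspace $E\subset\R^n$ of codimension at most $2m(m+1)J$ with the following property. Write $x=u+y$ with $u\in E^\perp$ and $y\in E$. There are a homeomorphism $(y,u,v,\lambda)\mapsto(\hat y,u,v,\lambda)$ of $\R^\nu\times W$ and a polynomial $S(u,v,\lambda)$ such that
\begin{equation}\label{sandwich}
L_t\ \le\ \tfrac12\|\hat y\|^2+S(u,v,\lambda)\ \le\ L_{t+s}\qquad\hbox{on }\R^\nu\times W .
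\end{equation}
The degree of $S$ is at most $\ell$ in $(u,v)$ and at most $C\log(2/\eps)$ in $\lambda$.
\end{lem}
\proof Let $e_1,\ldots,e_m$ be the unit vectors of $\R^m$. By Lemma \ref{lem:cover}(i) and Carath\'eodory's theorem, each of the $2m$ points $\lambda^j\pm\Gamma_je_k$ is within distance $\eta$ of a convex combination of $m+1$ points of $\Sigma$. At each of these $2m(m+1)$ points of $\Sigma$, the matrix $A(\cdot)$ is positive semidefinite on a subspace of codimension less than $J$. Let $E$ be the intersection of these subspaces. The map $A(\cdot)$ is affine, and $\|A(\lambda)-A(\lambda')\|\le\sqrt m\|\lambda-\lambda'\|$. Therefore
\begin{equation}\label{lower}
y^TA(\lambda^j\pm\Gamma_je_k)y\ge-\frac s4\|y\|^2,\qquad y\in E,\quad k=1,\ldots,m.
\end{equation}

Put $\tau=t+s/2$ and $\lambda=\lambda^j+\Gamma_j\zeta$. Let $Y(\zeta)=Y_0+\sum_k\zeta_kY_k$ be the symmetric operator on $E$ whose quadratic form is the restriction of that of $A(\lambda)+\tau I$. By (\ref{lower}), $Y_0\pm Y_k\succeq\frac s4I$. It follows that
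\[
Y_0\succeq\frac s4I,\qquad\|Y_0^{-1/2}Y_kY_0^{-1/2}\|\le1 .
\]
On $\cE_j$ we have $\|\zeta\|_1<1/2$. So $Y(\zeta)\succ0$ there, and the truncated Neumann series
\[
Z(\zeta)=Y_0^{-1/2}\sum_{i=0}^D\Big(-\sum_{k=1}^m\zeta_kY_0^{-1/2}Y_kY_0^{-1/2}\Big)^iY_0^{-1/2}
\]
satisfies $\|Y(\zeta)^{-1}-Z(\zeta)\|\le(4/s)2^{-D}$.

Let $\psi(u,\lambda)$ be the orthogonal projection of $A(\lambda)u+b(\lambda)$ onto $E$. For $\lambda\in\Lambda$ we have $\|\psi\|^2\le2(m+1)^2(1+\|u\|^2)$. Set $\hat y=Y^{1/2}y+Y^{-1/2}\psi$, which defines the required homeomorphism. Completing the square gives
\[
L_\tau(x,v,\lambda)=\tfrac12\|\hat y\|^2+L_\tau(u,v,\lambda)-\tfrac12\psi^TY^{-1}\psi .
\]
Define $S=L_\tau(u,v,\lambda)-\frac12\psi^TZ\psi$, where $D$ is the least integer with $2^D\ge16(m+1)^2/s^2$. Then
\[
\Big|\tfrac12\|\hat y\|^2+S-L_\tau\Big|\le\frac4s\,2^{-D}(m+1)^2(1+\|u\|^2)\le\frac s4(1+\|x\|^2).
\]
The last quantity equals both $L_\tau-L_t$ and $L_{t+s}-L_\tau$, which proves (\ref{sandwich}). The degree of $S$ in $\lambda$ is at most $D+2\le C\log(2/\eps)$.
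\endproof

It remains to count the critical points of the model.

\begin{lem}\label{lem:local}
Let $W$ be the intersection of $\Lambda$ with at least one and at most $\chi$ of the ellipsoids $\cE_j$. Then $\rho^h_p(W,s)\le C\log^m(2/\eps)$ for every $p$.
\end{lem}
\proof Fix $t\in[0,h-s]$, and take $E$ and $S$ from Lemma \ref{lem:model}. Put $U=E^\perp\times\R^r\times W$ and $\phi=\frac12\|\hat y\|^2+S$ on $E\times U$. By (\ref{sandwich}), the map $\cH^t_p(W)\to\cH^{t+s}_p(W)$ factors through $\cH_p(\phi,E\times U)$. We bound the dimension of this space.

The set $W$ is given by at most $2m+\chi$ inequalities $\omega_l(\lambda)>0$ of degree at most two. On $U$, define
\[
\Theta=(1+\|u\|^2+\|v\|^2)^\ell+\sum_l\frac1{\omega_l(\lambda)},\qquad S_i=S-4^{-i}(\Theta+\alpha_i),\quad i=1,2,\ldots
\]
Here $\alpha_i$ is an affine function with coefficients so small that $|\alpha_i|\le\Theta/4$. By Sard's theorem, we can choose it so that all critical points of $S_i$ are nondegenerate. The set $W$ is bounded and $S$ has degree at most $\ell$ in $(u,v)$. Hence every set $\{S_i\ge{\rm const}\}$ is compact.

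Let $k=\dim E^\perp+r$, so that $k\le C$. After multiplication by $\prod_l\omega_l^2$, the system $\nabla S_i=0$ consists of $k+m$ polynomial equations. Their degrees are at most $2\ell$ in the $k$ variables $(u,v)$, and at most $D'\le C\log(2/\eps)$ in the $m$ variables $\lambda$. By the two-homogeneous B\'ezout theorem \cite{MS}, such a system has at most
\begin{equation}\label{bezout}
\binom{k+m}{m}(2\ell)^k(D')^m\le C\log^m(2/\eps)
\end{equation}
isolated complex solutions. Nondegenerate critical points are among them. Since they are finite in number, a small change of the constant term of $\alpha_i$ ensures that no critical value lies in $h\Z$, while $|\alpha_i|\le\Theta/2$.

Let $\phi_i=\frac12\|\hat y\|^2+S_i$. Give $U$ a complete Riemannian metric and $E\times U$ the product metric. Along a sequence on which $\phi_i$ is bounded and its gradient tends to zero, we have $\hat y\to0$. Then $S_i$ is bounded, and the sequence has a convergent subsequence. Thus $\phi_i$ is a Morse function satisfying the Palais--Smale condition. For such a function and regular values $\alpha<\beta$, the Morse inequalities \cite{Pal} bound $\dim H_p(\{\phi_i>\alpha\},\{\phi_i>\beta\})$ by the number of critical points with values in $(\alpha,\beta)$. Each critical value lies in two of the intervals that define $\cH_p$. So (\ref{bezout}) gives $\dim\cH_p(\phi_i,E\times U)\le C\log^m(2/\eps)$.

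Because $|\alpha_i|\le\Theta/2$, the functions $\phi_i$ increase pointwise to $\phi$. Each open superlevel set of $\phi$ is the increasing union of those of the $\phi_i$. Singular chains have compact support, so $\cH_p(\phi,E\times U)$ is the direct limit of the spaces $\cH_p(\phi_i,E\times U)$. Its dimension obeys the same bound.
\endproof

\section{Upper bounds on the number of wells}

The six lemmas combine into a bound for every function of the form (\ref{LG}).

\begin{thm}\label{thm:core}
Let the data be $R$-bounded and $\Lambda\subset(-R,R)^m$. Then $G$ has at most
\begin{equation}\label{bound}
C\,\eps^{-(m-1)/2}\log^m(2/\eps)
\end{equation}
disjoint $\eps$-wells contained in $\{\|x\|\le R\}$, where $C$ depends only on $m$, $r$, $\ell$ and $R$.
\end{thm}
\proof Substitute $x=Rx'$ and $\lambda=R\lambda'$, and divide $L$ by $R^4$. This reduces the claim to $R=1$, with $\eps/R^4$ in place of $\eps$.

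Suppose that there are $N$ such wells. If $\Sigma=\emptyset$, Lemma \ref{lem:out} with $W_*=\emptyset$ and Lemma \ref{lem:class} give $N=0$. Otherwise use (\ref{param}) and put $W_*=\Lambda\cap\bigcup_j\cE_j$. By the same two lemmas, $\cH^0_\nu(W_*)\to\cH^h_\nu(\Lambda)$ has rank at least $N$. This map factors through $\cH^h_\nu(W_*)$, so
\[
N\le\rho^h_\nu(W_*,h).
\]
By Lemma \ref{lem:cover}(ii), greedy coloring divides the ellipsoids into $\chi$ classes of disjoint sets. Apply Lemma \ref{lem:glue} to the sets $\Lambda\cap\cE_j$, with $T=h=2^{\chi-1}s$. Each ellipsoid belongs to at most $2^\chi$ subfamilies with nonempty intersection. The resulting sum therefore has at most $C\eta^{-(m-1)/2}\le C\eps^{-(m-1)/2}$ nonzero terms. By Lemma \ref{lem:local}, each term is at most $C\log^m(2/\eps)$.
\endproof

We now return to potentials. Problem (MWP) is the case $\Phi(v)=\frac12\|v\|^2$ of the next theorem, in which $\Phi$ need not be convex.

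\begin{thm}\label{thm:pot}
Let $\Phi$ be a polynomial on $\R^m$, and let the data be $R$-bounded. The number of disjoint $\eps$-wells of $g(x)=q_0(x)+\Phi(q(x))$ contained in $\{\|x\|\le R\}$ is at most (\ref{bound}), where $C$ depends only on $m$, $R$ and $\Phi$.
\end{thm}
\proof On the ball we have $|q_k|\le3R^3$. Choose $M\ge1$ so that $\Phi$ is $(M-1)$-Lipschitz for the $\ell_1$-norm on $[-3R^3-1,3R^3+1]^m$. The function
\[
G(x,v)=q_0(x)+\Phi(v)+M\|q(x)-v\|_1
\]
has the form (\ref{LG}), with $P=\Phi(v)-\lambda^Tv$ and $\Lambda=(-M,M)^m$. If $\|x\|\le R$ and $\|q(x)-v\|_1\le1$, then
\[
G(x,v)\ge g(x)+\|q(x)-v\|_1,
\]
with equality at $v=q(x)$. Since $\eps\le1$, each $\eps$-well $\Omega$ of $g$ gives the $\eps$-well
$\{(x,v):x\in\Omega,\ \|q(x)-v\|_1<1\}$ of $G$. Disjointness is preserved, and Theorem \ref{thm:core} applies with $\max\{R,M\}$ in place of $R$.
\endproof

For the constrained problem, an exact penalty preserves the depth of the wells.

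\begin{thm}\label{thm:qcqp}
In problem (\ref{qcqp}), let the data be $R$-bounded. Assume that $q_1,\ldots,q_m$ are convex, that $q_k(0)\le-1/R$ for $k=1,\ldots,m$, and that the feasible set $\cF$ lies in $\{\|x\|\le R\}$. The number of disjoint $\eps$-wells of $q_0$ on $\cF$ is at most (\ref{bound}), where $C$ depends only on $m$ and $R$.
\end{thm}
\proof Put $\tau(x)=R\max\{0,q_1(x),\ldots,q_m(x)\}$ and $\pi(x)=x/(1+\tau(x))$. By convexity,
\[
q_k(\pi(x))\le\frac{q_k(x)-\tau(x)/R}{1+\tau(x)}\le0,\qquad k=1,\ldots,m.
\]
So $\pi$ is a continuous retraction onto $\cF$, and $\|x-\pi(x)\|=\tau(x)\|\pi(x)\|\le R\tau(x)$. Let
\[
G=q_0+4R^4\sum_{k=1}^m\max\{q_k,0\},
\]
which has the form (\ref{LG}) with $r=0$, $P=0$ and $\Lambda=(0,4R^4)^m$. For $\|x\|\le2R$ we have $\|\nabla q_0(x)\|\le3R^2$, and hence
\begin{equation}\label{pen}
G(x)\ge q_0(\pi(x))-3R^3\tau(x)+4R^3\tau(x)\ge q_0(\pi(x))+\tau(x).
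\end{equation}

Let $\Omega\subset\cF$ be an $\eps$-well, and put $\widetilde\Omega=\{x:\|x\|<2R,\ \pi(x)\in\Omega\}$. This open set contains $\Omega$, so (\ref{pen}) gives $\inf_{\widetilde\Omega}G=\inf_\Omega q_0$. Let $x$ be a boundary point of $\widetilde\Omega$. Then $\pi(x)$ lies in the closure of $\Omega$. Either $\pi(x)$ is on the relative boundary of $\Omega$, or $\|x\|=2R$ and so $\tau(x)\ge1$. In both cases (\ref{pen}) gives $G(x)\ge\inf_\Omega q_0+\eps$. Disjoint wells of $q_0$ thus give disjoint $\eps$-wells of $G$, and Theorem \ref{thm:core} applies with $4R^4$ in place of $R$.
\endproof

We record two consequences. The first concerns local minimizers that satisfy the second order sufficient condition with a margin.

\begin{cor}\label{cor:hess}
In the setting of Theorem \ref{thm:pot}, let $0<\mu\le1$. The number of critical points of $g$ with $\|x\|\le R$ and $\nabla^2g(x)\succeq\mu I$ is at most $C\mu^{-3(m-1)/2}\log^m(2/\mu)$.
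\end{cor}
\proof By the chain rule, $\nabla^2g$ is Lipschitz on $\{\|x\|\le R+1\}$ with a constant $C_1\ge1$ that depends only on $m$, $R$ and $\Phi$. Put $\delta=\mu/(4C_1)$. Within distance $2\delta$ of such a critical point we have $\nabla^2g\succeq\frac\mu2I$, so there is no other critical point there. The open balls of radius $\delta$ around these points are therefore disjoint $(\mu\delta^2/4)$-wells. Apply Theorem \ref{thm:pot} with $R+1$ in place of $R$.
\endproof

The second shows that the question of Pasechnik and Shapiro has a positive answer at every fixed resolution. We do not claim that the exponents in these two corollaries are sharp.

\begin{cor}\label{cor:quad}
Let $Q_1,\ldots,Q_k$, $k\ge1$, be symmetric $n\times n$ matrices of norm at most $1$, and let
\[
G(x)=\sum_{i=1}^k|x^TQ_ix|+\big|\|x\|^2-1\big| .
\]
The zeros of $G$ lie in at most $C\eps^{-k/2}\log^{k+1}(2/\eps)$ components of $\{G<\eps\}$, where $C$ depends only on $k$.
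\end{cor}
\proof Each component that contains a zero is an $\eps$-well in $\{\|x\|\le2\}$. Apply Theorem \ref{thm:core} with $m=k+1$, $R=2$, $q_0=P=0$ and $\Lambda=(-1,1)^m$.
\endproof

\section{Examples and sharpness}

The examples below have diagonal Hessians, like the canonical form in \cite{PartII}. They set a concave function against a convex piecewise linear interpolant, a device familiar from concave quadratic programming \cite{PV}. The concavity comes from coordinates whose sign is opposite to that of the external force, as at the local non-global minimizer in \cite{PartII}.

Let $N_0\ge1$ be an integer, and let $a_1,\ldots,a_N$ be the grid of spacing $1/N_0$ in $[1,2]^{m-1}$, so that $N=(N_0+1)^{m-1}$. The variables are $x=(z,u)\in\R^N\times\R^{m-1}$, and the strains are
\begin{equation}\label{strain}
q_k=u_k^2+\sum_{j=1}^Na_{jk}z_j^2-3\quad(1\le k\le m-1),\qquad q_m=\|z\|^2-1 .
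\end{equation}
Each has the form $\frac12\|B_kx\|^2-d_k$ with $B_k$ diagonal, and $\sum_kB_k^TB_k\succ0$. For $z\ne0$, put
\[
\sigma=\|z\|^2,\qquad p_j=z_j^2/\sigma,\qquad\bar a=\sum_jp_ja_j .
\]
Then $q(x)=\xi(\sigma,u,\bar a)$, where $\xi_k(\sigma,u,a)=u_k^2+\sigma a^{(k)}-3$ for $k<m$ and $\xi_m=\sigma-1$. Here $a^{(k)}$ is the $k$th coordinate of $a$.

Let $\mathcal Q=[1/2,2]^m$. For $a$ in a neighborhood of $[1,2]^{m-1}$, the map $\xi(\cdot,\cdot,a)$ has exactly one zero in $\mathcal Q$, namely $\sigma=1$, $u_k=\sqrt{3-a^{(k)}}$. This zero is interior, and the Jacobian there is nonsingular. The function
\[
\Psi(a)=-\sum_{k=1}^{m-1}\sqrt{3-a^{(k)}}
\]
satisfies $\nabla^2\Psi\succeq\frac1{12}I$ on $[1,2]^{m-1}$. The wells will be the disjoint open sets
\[
\Omega_j=\{x:\ (\sigma,u)\in{\rm int}\,\mathcal Q,\ p_j>1/2\},\qquad j=1,\ldots,N,
\]
all of which lie in $\{\|x\|^2\le4m\}$.

One estimate is used in both examples. Let $\kappa>0$, and let $\nabla^2\phi\succeq\frac\kappa{16}I$ on $[1,2]^{m-1}$. For $\sigma\ge1/2$ and every $j$, strong convexity gives
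\begin{equation}\label{jensen}
\sigma\Big(\sum_ip_i\phi(a_i)-\phi(\bar a)\Big)\ge\frac\kappa{64}\sum_{i<l}p_ip_l\|a_i-a_l\|^2\ge\frac{\kappa\,p_j(1-p_j)}{64N_0^2}.
\end{equation}

\begin{exam}\label{ex:pot}
(A sum of $m$ double wells.) For a small $\kappa>0$ depending only on $m$, let
\[
\Psi_\kappa(a)=-\min_{(\sigma,u)\in\mathcal Q}\frac1\sigma\Big(\frac12\|\xi(\sigma,u,a)\|^2+\kappa\sum_ku_k\Big).
\]
Consider (\ref{mwp}) with the strains (\ref{strain}) and
$q_0=\kappa\sum_ku_k+\sum_j\Psi_\kappa(a_j)z_j^2$.
\end{exam}
At $\kappa=0$, the minimizer in the definition of $\Psi_\kappa$ is unique, interior and nondegenerate. By compactness and the implicit function theorem, this remains true for small $|\kappa|$, and $\Psi_\kappa(a)$ is smooth in $(\kappa,a)$. We have $\Psi_0=0$ and $\partial_\kappa\Psi_\kappa|_{\kappa=0}=\Psi$. Hence $\Psi_\kappa=\kappa\Psi+O(\kappa^2)$ in the $C^2$-norm, and $\nabla^2\Psi_\kappa\succeq\frac\kappa{16}I$ for small $\kappa>0$. Now
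\begin{equation}\label{split}
g=\Big[\frac12\|\xi(\sigma,u,\bar a)\|^2+\kappa\sum_ku_k+\sigma\Psi_\kappa(\bar a)\Big]+\sigma\Big(\sum_jp_j\Psi_\kappa(a_j)-\Psi_\kappa(\bar a)\Big).
\end{equation}
By the definition of $\Psi_\kappa$, the bracket is nonnegative for $(\sigma,u)\in\mathcal Q$. On $\partial\mathcal Q$, the norm $\|\xi\|$ is bounded away from zero and the other terms are $O(\kappa)$. So for small $\kappa$ the bracket is at least some $c_0>0$ there. None of these choices involves $N_0$.

By (\ref{jensen}) and (\ref{split}), $g\ge0$ on $\Omega_j$. Equality holds when $p_j=1$ and $(\sigma,u)$ is the minimizer for $a=a_j$. On $\partial\Omega_j$, either $(\sigma,u)\in\partial\mathcal Q$ or $p_j=1/2$. Thus every $\Omega_j$ is an $\eps$-well provided that
\begin{equation}\label{depth}
\eps\le\min\Big\{c_0,\frac\kappa{256N_0^2}\Big\}.
\end{equation}
The minimizers in these wells are non-global, since replacing $u$ by $-u$ lowers $g$.

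\begin{exam}\label{ex:qcqp}
($m$ concentric ellipsoids.) With the strains (\ref{strain}), put $\hat q_k=q_k+\sum_{l=1}^mq_l$. For a small $\kappa>0$ depending only on $m$, minimize
\[
\hat q_0=-\sum_{k=1}^m\hat q_k+\kappa\Big(\sum_ku_k+\sum_j\Psi(a_j)z_j^2\Big)
\]
over $\cF=\{\hat q_1\le0,\ldots,\hat q_m\le0\}$.
\end{exam}
The Hessians of the constraints are diagonal, with entries between $2$ and a constant depending on $m$. Also $-C\le\hat q_k(0)\le-1$. So the hypotheses of Theorem \ref{thm:qcqp} hold with $R$ depending only on $m$.

The matrix that takes $q$ to $(\hat q_1,\ldots,\hat q_m)$ is symmetric with eigenvalues $1$ and $m+1$. On $\cF$ we therefore have $-\sum_k\hat q_k=\sum_k|\hat q_k|\ge\|\xi\|$. For $(\sigma,u)\in\mathcal Q$, the identities $u_k^2-(3-\bar a^{(k)})=\xi_k-\bar a^{(k)}\xi_m$ and $\sigma-1=\xi_m$ give
$|\sum_ku_k+\sigma\Psi(\bar a)|\le C\|\xi\|$. For small $\kappa$, it follows that
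\[
\hat q_0\ge\frac12\|\xi\|+\kappa\sigma\Big(\sum_jp_j\Psi(a_j)-\Psi(\bar a)\Big)
\]
at all feasible points with $(\sigma,u)\in\mathcal Q$. The point with $z$ equal to the $j$th unit vector and $u_k=\sqrt{3-a_{jk}}$ is feasible, lies in $\Omega_j$, and has $\hat q_0=0$. By (\ref{jensen}) with $\phi=\kappa\Psi$, the sets $\Omega_j\cap\cF$ are $\eps$-wells under a condition of the form (\ref{depth}).

\medskip
The two examples match the upper bounds up to the logarithmic factor.

\begin{thm}\label{thm:sharp}
For each $m\ge2$ there is $R_m$ with the following property. Fix $R\ge R_m$. Let $N_m(\eps)$ be the supremum, over all $n$ and all $R$-bounded instances of (MWP), of the number of disjoint $\eps$-wells in $\{\|x\|\le R\}$. Then (\ref{main}) holds for all sufficiently small $\eps$, with $c$ and $C$ depending only on $m$ and $R$. In particular,
\[
\lim_{\eps\to0}\frac{\log N_m(\eps)}{\log(1/\eps)}=\frac{m-1}2 .
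\]
The same is true for the instances of (\ref{qcqp}) covered by Theorem \ref{thm:qcqp}.
\end{thm}
\proof The upper bounds are Theorems \ref{thm:pot} and \ref{thm:qcqp}. In Examples \ref{ex:pot} and \ref{ex:qcqp}, all Hessians are diagonal with entries bounded in terms of $m$, and the linear terms involve only $u$. So the required bounds on the data and on the wells hold for some $R_m$ independent of $N_0$. For small $\eps$, take $N_0=\lfloor(\kappa/(256\eps))^{1/2}\rfloor\ge1$. Then (\ref{depth}) holds, and there are $(N_0+1)^{m-1}\ge(\kappa/(256\eps))^{(m-1)/2}$ disjoint $\eps$-wells.
\endproof

\section{Conclusions}

The dimension-free nature of the theorems of \cite{Mar,PartII} extends to any fixed number of strains or convex quadratic constraints, once wells are counted by depth. Among $N$ disjoint wells of a bounded problem with $m\ge2$ strains, the shallowest has depth at most $N^{-2/(m-1)}$ times a power of $\log N$, and this exponent cannot be improved. For the CDT problem the rate is $N^{-2}$. The exponent is that of approximating a convex body in the $m$-dimensional space of multipliers.

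Two points are left open. We have not determined whether the factor $\log^m(2/\eps)$ in (\ref{main}) can be removed. Also, our constant $C$ grows very quickly with $m$, and we have made no attempt to find its true size.

\end{document}
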